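\documentclass[11pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{prop}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newcommand{\D}{\mathcal{D}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\DS}{\mathfrak{D}_{\epsilon}^{\mathrm{S}}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\Var}{Var}

\begin{document}
\title{Sharp Minimax Distortion of\\ Differentially Private Query Release}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the release of one $\epsilon$-differentially private synthetic database from which any statistical query, with a possibly different function for each of the $n$ rows, can later be estimated. Wang, Ying and Zhang showed that the minimax squared-error distortion has order $1/n$ when $\epsilon$ and the number $l$ of binary attributes are fixed. For $\epsilon\le1$, their bounds differ by a factor of order $2^{3l}/\epsilon^2$.

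We determine the minimax distortion up to absolute constants for all parameter values. For row functions with equal ranges it is $\Theta(\min\{1,\,2^le^{\epsilon}/(n(e^{\epsilon}-1)^2)\})$. We also find the exact leading constant for every $l$ and $\epsilon$, and the asymptotic formula remains valid when these parameters vary with $n$ over a wide range. The constant is the value of an explicit convex program, which we solve in closed form at high privacy. It is attained by randomizing the rows separately, so a trusted curator brings no first-order gain. The lower bound extracts a nearly unbiased single-row estimator from an arbitrary mechanism with arbitrary estimators, and it extends to approximate differential privacy.
\end{abstract}

\section{Introduction}
Data about individuals are often published before anyone knows how they will be analyzed. Differential privacy \cite{DMNS} limits what such a publication reveals: changing one row of the database may change the probability of an output by a factor of at most $e^\epsilon$. Once a private synthetic database is out, any number of queries can be estimated from it at no further privacy cost. What remains to be understood is the accuracy of these estimates.

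Wang, Ying and Zhang \cite{WYZ} formulated this as a minimax problem. The database has $n$ rows in $\{0,1\}^l$, and the mechanism is chosen without knowledge of the queries. A statistical query is a normalized sum of row functions, each with values in $[a,b]$ and range at least $c$, and each query has its own estimator. Let $\DS$ be the mean squared error of the best mechanism at the worst query and database, and put $r=(b-a)/c$. The main theorem of \cite{WYZ} states that
\begin{equation}\label{eq:old}
\frac{(1-\Phi(1))^2}{2^{l+4}\bigl(1+\frac{e^\epsilon}{2^l-1}\bigr)^3}\,\frac1n+o\Bigl(\frac1n\Bigr)\le\DS\le\frac{4r^2(e^\epsilon+2^l-1)^2}{(e^\epsilon-1)^2}\,\frac1n,
\end{equation}
where $\Phi$ is the standard Gaussian distribution function.

The two sides agree only in their dependence on $n$. For large $l$ the lower bound decays like $2^{-l}$, while the upper bound grows like $4^l$. As $\epsilon\to0$, only the upper bound diverges. The joint dependence on $n$, $l$ and $\epsilon$ was left open in \cite{WYZ}. Moreover, the upper bound comes from perturbing each row separately, although the curator sees the whole database. This leads to the question we answer here: \emph{what is the minimax distortion as a function of all its parameters, and does it help to process the rows jointly?}

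\subsection*{Contributions}
Let $W=(2^l-1)e^\epsilon/(e^\epsilon-1)^2$.

1) We determine the order of the minimax distortion for all $n$, $l$, $\epsilon$ and $r$. For $r\le n$,
\[
\DS=\Theta\bigl(\min\{1,\,rW/n\}\bigr)
\]
with absolute constants. This improves both sides of \eqref{eq:old}. For $r=1$ and $\epsilon\le1$, a small distortion $\alpha^2$ is achievable exactly when $n$ is at least of order $2^l/(\alpha\epsilon)^2$.

2) We determine the leading constant. For all fixed $l$, $\epsilon$ and $r$,
\[
\lim_{n\to\infty}n\,\DS=\frac{(r+1)^2}{4r}\,V,
\]
where $V$ is the least worst-case variance with which all predicates of a \emph{single} row can be estimated without bias from one private output. For fixed $r$, the corresponding asymptotic formula holds whenever $1/n\ll W\ll n$. We express $V$ as a convex program, solve it in closed form at high privacy, and show that $V/W\to1$ as $W\to0$ or $W\to\infty$.

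3) Our lower bound is nonasymptotic and holds for all finite output alphabets and all estimators. We use it to determine the minimax distortion under $(\epsilon,\delta)$-differential privacy as well, when the output format is unrestricted.

\subsection*{Related Work}
We know of no later improvement of \eqref{eq:old} in the model of \cite{WYZ}. Two other lines of work give lower bounds for closely related problems. Dwork et al.\ \cite{DMNS} showed that a non-interactive release needs $n=\Omega(2^{l/4}/\sqrt\epsilon)$ rows to answer row-dependent parity queries. For the class of all statistical queries, our result places the threshold at $2^l/\epsilon^2$. For binary rows and constant $\epsilon$, McGregor et al.\ \cite{MMP} proved that two-party private inner products have error $\widetilde\Omega(\sqrt n)$, and Haitner et al.\ \cite{HMST} removed the logarithmic loss. These bounds allow interaction, but they do not give the leading constant or the dependence on $l$. Much more is known about releasing a specified set of linear queries, which apply the same function to every row \cite{BLR,HLM,Fit}. That is a different problem, and our lower bound does not apply to it.

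In the local model, each row must be randomized separately. Kairouz, Oh and Viswanath \cite{KOV} identified the extremal local mechanisms. Subset selection was introduced by Wang et al.\ \cite{WHW} and by Ye and Barg \cite{YB}. It has the optimal constant for distribution and frequency estimation under total squared error \cite{YB2,Pan}, and our closed form for $V$ involves the same optimization over the subset size. Asi, Feldman and Talwar \cite{AFT} reduced unbiased local protocols to single-user randomizers, and Park, Yoon and Lee \cite{PYL} recently used this reduction for scalar means. Our lower bound is a reduction of this kind that assumes neither locality nor unbiasedness.

Several other ideas in the proofs are borrowed. A random query and a uniform database appear in \cite{WYZ}. Hadar et al.\ \cite{HLPS} obtained a sharp communication lower bound by weakly correlating two inputs, and we correlate the query with the database in a similar spirit. The use of a differential inequality for the bias goes back to Hodges and Lehmann \cite{HL}. Ours comes from standard Fourier analysis under biased product measures \cite{OD}. To fit the output into a synthetic database, we use shared randomness as in Nam, Park and Lee \cite{NPL}, and shorten it by Newman's sampling argument \cite{New}.

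\subsection*{Paper Organization}
Sections~\ref{sec:model} and~\ref{sec:minimax} define the model and the minimax distortion. Section~\ref{sec:stat} states the main results and derives the upper and lower bounds. Section~\ref{sec:general} treats approximate privacy, and Section~\ref{sec:conclusion} concludes. Deferred proofs are in the appendices.

\subsubsection*{Notation}
We write $k=2^l$, $\lambda=e^\epsilon$ and $[n]=\{1,\dots,n\}$. The symbol $\oplus$ denotes bitwise addition modulo two, $\one_T$ is the indicator of $T$, and $x_{-i}$ is the vector $x$ without its $i$th entry. By the \emph{minimax theorem} we mean the following case of \cite{Sion}: for finitely many real convex functions $F_j$ on a finite-dimensional affine space, $\inf\max_jF_j=\max_p\inf\sum_jp_jF_j$, where $p$ ranges over probability vectors.

\section{Model}\label{sec:model}
We use the model of \cite{WYZ}. The data universe is $\D=\{0,1\}^l$ with $l\ge1$, and a database is a vector $x\in\D^n$. Databases that differ in one row are \emph{neighbors}. A \emph{mechanism} $\M$ is a randomized map from $\D^n$ to a finite set. It releases a \emph{synthetic database} if that set is $\D^n$. Throughout, $0<\epsilon<\infty$.

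\begin{definition}[\cite{DMNS}]
A mechanism $\M$ is \emph{$\epsilon$-differentially private} if, for all neighbors $x,x'$ and all sets $\mathcal K$ of outputs,
\begin{equation}\label{eq:dp}
\mathbb P\{\M(x)\in\mathcal K\}\le\lambda\,\mathbb P\{\M(x')\in\mathcal K\}.
\end{equation}
\end{definition}

A \emph{channel} $Q$ is a mechanism for a single row. We write $Q(o\mid v)$ for the probability of output $o$ on input $v\in\D$, and $\E_v$ and $\Var_v$ for the mean and variance on this input. A real function $g$ of the output is \emph{unbiased} for $f\colon\D\to\mathbb R$ if $\E_vg=f(v)$ for all $v$.

\section{Minimax Distortion}\label{sec:minimax}
An estimator $\hat q$ of a query $q\colon\D^n\to\mathbb R$ is a real function of the output of the mechanism. It is \emph{proper} if its values lie in $q(\D^n)$. The minimax distortion of a query class $\mathcal Q$ is
\begin{equation}\label{eq:minimax}
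\inf_{\M}\;\sup_{q\in\mathcal Q}\;\inf_{\hat q}\;\max_{x\in\D^n}\E\bigl[(\hat q(\M(x))-q(x))^2\bigr].
\end{equation}
As in \cite{WYZ}, the mechanism must be $\epsilon$-differentially private and release a synthetic database, and the estimator must be proper.

We will compare \eqref{eq:minimax} with a quantity that involves only one row. For a channel $Q$, let
\begin{equation}\label{eq:VQ}
V(Q)=\max_{T\subseteq\D}\,\min\Bigl\{\max_{v\in\D}\Var_vg:\ g\text{ is unbiased for }\one_T\Bigr\},
\end{equation}
where the minimum of the empty set is $\infty$. Let $V$ be the infimum of $V(Q)$ over $\epsilon$-differentially private channels. It depends only on $l$ and $\epsilon$.

Every function from $\D$ to $[0,1]$ is a convex combination of indicators, and variance is convex. Hence every function from $\D$ to $[0,w]$ has an unbiased estimator with variance at most $w^2V(Q)$ at every input, provided $V(Q)<\infty$.

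\section{Statistical Queries}\label{sec:stat}
Fix $a,b,c$ with $0<c\le b-a$, and recall that $r=(b-a)/c$.

\begin{definition}[\cite{WYZ}]
A \emph{statistical query} is a function
\[
q(x)=\frac{\sum_{i=1}^n\varphi_i(x_i)}{\sum_{i=1}^nc_i},
\]
where $\varphi_i\colon\D\to[a,b]$ and $c_i=\max\varphi_i-\min\varphi_i\ge c$. The value of \eqref{eq:minimax} for this class is denoted by $\DS$.
\end{definition}

With $w_i=c_i/\sum_jc_j$, such a query has the form
\begin{equation}\label{eq:normal}
q(x)=q_0+\sum_{i=1}^nh_i(x_i),\qquad \min h_i=0,\quad\max h_i=w_i .
\end{equation}
In particular $\DS\le1$. Call $w$ \emph{admissible} if it arises from some $c_1,\dots,c_n\in[c,b-a]$. Our results are stated in terms of
\[
K=\max_{w\text{ admissible}}\sum_{i=1}^nw_i^2\qquad\text{and}\qquad W=\frac{(k-1)\lambda}{(\lambda-1)^2}.
\]
If $r=1$ then $K=1/n$. In general $K$ is described by the next lemma, proved in Appendix~\ref{app:weights}.

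\begin{lemma}\label{lem:weights}
Every admissible $w$ satisfies $w_i\le r/(n+r-1)\le4K$. Also $1/n\le K\le\min\{1,(r+1)^2/(4rn)\}$. Thus $K=\Theta(\min\{1,r/n\})$. For fixed $r$, $nK\to(r+1)^2/(4r)$ as $n\to\infty$.
\end{lemma}

\begin{theorem}\label{thm:main}
Let $m=1+\lceil6\log_kn\rceil$.
\begin{enumerate}
\item For all $n,l,\epsilon,a,b,c$,
\begin{equation}\label{eq:main}
\frac{KV}{\bigl(1+3(KV)^{1/4}\bigr)^4}\le\DS\le K\Bigl(\sqrt V+\frac m{\sqrt n}+4\sqrt K\Bigr)^2 .
\end{equation}
The lower bound also holds for arbitrary finite output alphabets and improper estimators.
\item There is an absolute constant $C$ such that, for all parameter values,
\[
C^{-1}\min\{1,KW\}\le\DS\le C\min\{1,KW\}.
\]
\item Along every sequence of parameters with $KW\to0$ and $K/W\to0$,
\[
\DS=(1+o(1))KV .
\]
In particular, $n\DS\to V(r+1)^2/(4r)$ when $l,\epsilon,r$ are fixed.
\end{enumerate}
\end{theorem}

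The second theorem evaluates $V$. For $0\le d\le k-1$ let $N_d=k+d(\lambda-1)$. For a probability vector $\mu$ on these sizes, define a channel whose output is a set $S\subseteq\D$ by
\begin{equation}\label{eq:Qmu}
Q_\mu(S\mid v)=\mu_d\,\frac{k\,\lambda^{\one_S(v)}}{\binom kdN_d},\qquad d=|S|.
\end{equation}
This is subset selection \cite{WHW,YB} with a random size, and it is $\epsilon$-differentially private. The case $\mu_1=1$ is randomized response, which we denote by $Q_{\mathrm{RR}}$. For $1\le d,t\le k-1$ and $s\in[0,1]$, let
\begin{align}
J_{d,t}(s)&=\frac{k(\lambda-1)^2}{N_d}\sum_j\frac{\binom tj\binom{k-t}{d-j}}{\binom kd}\,
\frac{\bigl(\frac jt-\frac{d-j}{k-t}\bigr)^2}{1+(\lambda-1)\bigl(s\frac jt+(1-s)\frac{d-j}{k-t}\bigr)},\label{eq:J}\\
H_d&=\frac{(k-1)N_d^2}{d(k-d)(\lambda-1)^2},\nonumber
\end{align}
where the sum runs over the $j$ for which the binomial coefficients are nonzero.

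\begin{theorem}\label{thm:V}
The constant $V$ has the following properties.
\begin{enumerate}
\item It is the value of the convex program
\begin{equation}\label{eq:program}
V=\min_\mu\;\max_{1\le t\le k-1}\;\max_{0\le s\le1}\Bigl\{\frac1{\sum_d\mu_dJ_{d,t}(s)}-s(1-s)\Bigr\}
\end{equation}
over probability vectors $\mu$ on $[k-1]$. Every minimizer satisfies $V(Q_\mu)=V$.
\item $\max\{W/2,\,W-1/4\}\le V\le2W$, and $V/W\to1$ along every sequence with $W\to0$ or $W\to\infty$. If $W\le1$, then $V(Q_{\mathrm{RR}})=W$.
\item Suppose that $l=1$, or that $l=2$ and $\epsilon\le\ln2$, or that $l\ge3$ and $\epsilon\le\ln3$. Then
\[
V=\frac14\Bigl(\min_{1\le d\le k-1}H_d-1\Bigr).
\]
\end{enumerate}
\end{theorem}

Theorem~\ref{thm:V} is proved in Appendix~\ref{app:V}, independently of Theorem~\ref{thm:main}. The subsections below prove Theorem~\ref{thm:main}.

\emph{Remark.} For $r=1$, $l=3$ and $\epsilon=1$, the bounds \eqref{eq:old} place $n\DS$ asymptotically between about $7\times10^{-5}$ and $128$. The limit is $(H_2-1)/4\approx6.21$. In the regime $\epsilon=n^{-\beta}$ raised in \cite{WYZ}, with $l$ fixed and $r=1$, we obtain $\DS\sim(2^l-1)n^{2\beta-1}$ for $0<\beta<1/2$ and $\DS=\Theta(1)$ for $\beta\ge1/2$.

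\subsection{Upper Bound on the Minimax Distortion}\label{sec:upper}
Apply a channel $Q$ independently to each row, and estimate each $h_i(x_i)$ in \eqref{eq:normal} without bias. Adding these estimates to $q_0$ gives mean squared error at most
\begin{equation}\label{eq:local}
\sum_iw_i^2V(Q)\le KV(Q).
\end{equation}
With an optimal channel this is $KV$. It remains to make the estimator proper and the output a synthetic database.

The set $q(\D^n)\subseteq[q_0,q_0+1]$ contains $q_0+w_1+\dots+w_j$ for $0\le j\le n$. By Lemma~\ref{lem:weights}, every point of the interval is therefore within $2K$ of this set. Clipping an estimate to the interval does not increase its error. Rounding it then to a nearest point of $q(\D^n)$ moves it by at most $2K$, and also by at most its error. Thus an estimator with root mean squared error at most $\Delta$ yields a proper one with root mean squared error at most
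\begin{equation}\label{eq:round}
\min\{2\Delta,\ \Delta+2K\}.
\end{equation}

Applying $Q_{\mathrm{RR}}$ to each row gives the mechanism $\mathcal E$ of \cite{WYZ}, which releases a synthetic database. Hence \eqref{eq:local}, \eqref{eq:round} and Theorem~\ref{thm:V} give
\begin{equation}\label{eq:smallW}
\DS\le\min\bigl\{4KW,\ K(\sqrt W+2\sqrt K)^2\bigr\}\qquad\text{if }W\le1 .
\end{equation}

A general $Q_\mu$ outputs a set, which does not fit into one row. However, the set can be written as a translate of a public random set, and the translation does fit. All the public randomness can then be replaced by a seed stored in $m$ rows. This gives the following lemma, proved in Appendix~\ref{app:upper}.

\begin{lemma}\label{lem:upper}
There is an $\epsilon$-differentially private mechanism with output in $\D^n$ under which every statistical query has an estimator with root mean squared error at most $\sqrt{KV}+m\sqrt{K/n}+2/n$ at every database.
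\end{lemma}

Since $1/n\le K$, Lemma~\ref{lem:upper} and \eqref{eq:round} give the upper bound in \eqref{eq:main}.

\subsection{Lower Bound on the Minimax Distortion}\label{sec:lower}
Fix an $\epsilon$-differentially private mechanism $\M$ with any finite output alphabet. Let $\Delta>0$ be such that every statistical query $q$ has a real-valued estimator $\hat q$ with mean squared error less than $\Delta^2$ at every database. Fix these estimators. Fix also an admissible $w$ with $\sum_iw_i^2=K$, arising from ranges $c_1,\dots,c_n$.

The estimators may be biased, while $V$ concerns unbiased estimation. The next lemma, proved in Appendix~\ref{app:dual}, replaces the unbiasedness constraint by a bounded Lagrange multiplier.

\begin{lemma}\label{lem:dual}
Let $M>0$, and let $Q$ be a channel with $V(Q)\ge V$. There exist a number $R\ge0$, a distribution $p$ on $\D$, a nonconstant $f\colon\D\to\{-\frac12,\frac12\}$ and a function $u\colon\D\to[-1,1]$ such that
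\begin{equation}\label{eq:RV}
\sqrt V\le\sqrt R+\sqrt V\,R/M
\end{equation}
and, for $U\sim p$, $O\sim Q(\cdot\mid U)$ and every real function $g$,
\begin{equation}\label{eq:dual}
\E\bigl[(g(O)-f(U))^2+2Mu(U)(g(O)-f(U))\bigr]\ge R .
\end{equation}
\end{lemma}

We apply the lemma to one channel $Q_i$ for each row $i$. On input $v$, the channel draws $Z_i\in\D$ and $X_{-i}\in\D^{n-1}$ uniformly and independently. It sets $X_i=v\oplus Z_i$ and outputs
\[
O_i=(Z_i,X_{-i},\M(X)).
\]
For fixed $(Z_i,X_{-i})$, different inputs give neighboring databases. So $Q_i$ is $\epsilon$-differentially private, and $V(Q_i)\ge V$. This is the only use of privacy in the proof. For a value of $M$ chosen below, let $R_i,p_i,f_i,u_i$ be given by Lemma~\ref{lem:dual} for $Q_i$. Then $R=\min_iR_i$ satisfies \eqref{eq:RV}.

Next we construct a random database and a random query. Draw all $U_i\sim p_i$ and uniform $Z_i\in\D$ independently, and set
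\[
X_i=U_i\oplus Z_i,\qquad Y=\M(X).
\]
The masks $Z_i$ make $X$ uniform whatever the $p_i$ are, so this experiment agrees with the definition of every $Q_i$. For $\sigma\in\{-1,1\}^n$, let $q_{\sigma,Z}$ be the statistical query with row functions
\[
\varphi_i(v)=a+c_i\bigl(\tfrac12+\sigma_if_i(v\oplus Z_i)\bigr).
\]
The function $\varphi_i$ takes both values $a$ and $a+c_i$, since $f_i$ is nonconstant. Therefore
\begin{equation}\label{eq:answer}
q_{\sigma,Z}(X)=\text{const}+\sum_iw_i\sigma_if_i(U_i).
\end{equation}
Finally, let $\theta\in[-1,1]$. Given $(U,Z,Y)$, draw the signs $\sigma_i$ independently with means
\begin{equation}\label{eq:tilt}
s_i=\frac{\theta\,w_i\,u_i(U_i)}{4K}.
\end{equation}
By Lemma~\ref{lem:weights}, $|s_i|\le|\theta|$.

The average change in the estimate when $\sigma_i$ is flipped yields a single-row estimator of $f_i(U_i)$. The squared errors of these $n$ estimators are bounded by Bessel's inequality. Their multiplier terms in \eqref{eq:dual} add up to a multiple of the derivative of the overall bias in $\theta$. The bias is bounded, so its derivative cannot be large for every $\theta$. Appendix~\ref{app:lower} carries out this argument and proves the following.

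\begin{lemma}\label{lem:lower}
For every $M>0$, we have $KR\le\Delta^2+8MK\Delta$.
\end{lemma}

Put $\Lambda=KV$, and choose $M$ so that $\tau=MK$ equals $\Delta\Lambda^{1/4}/2$. Multiplying \eqref{eq:RV} by $\sqrt K$ and using Lemma~\ref{lem:lower} gives
\begin{align*}
\sqrt\Lambda&\le\sqrt{KR}+\sqrt\Lambda\,\frac{KR}\tau
\le\Delta+4\tau+\sqrt\Lambda\Bigl(\frac{\Delta^2}\tau+8\Delta\Bigr)\\
&=\Delta\bigl(1+4\Lambda^{1/4}+8\Lambda^{1/2}\bigr)\le\Delta\bigl(1+3\Lambda^{1/4}\bigr)^2 .
\end{align*}
Taking the infimum over $\Delta$ and $\M$ proves the lower bound in \eqref{eq:main}.

\emph{Remark.} For a particular mechanism, the proof works with any finite positive lower bound on $\min_iV(Q_i)$ in place of $V$. For $\mathcal E$, each $Q_i$ is a post-processing of $Q_{\mathrm{RR}}$, so $V(Q_i)\ge(H_1-1)/4\ge k^2/(4(\lambda-1)^2)$ by Appendix~\ref{app:V}. Since $V\le2W$, the distortion of $\mathcal E$ is asymptotically at least $2^l/(8e^\epsilon)$ times the minimax distortion, whatever estimators are used.

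\subsection{Order and Leading Constant}
We now deduce parts 2 and 3 of Theorem~\ref{thm:main}. The left side of \eqref{eq:main} is at least $\min\{1,KV\}/256$, and $V\ge W/2$. If $W\le1$, then $\DS\le4KW$ by \eqref{eq:smallW}. If $W>1$, the right side of \eqref{eq:main} is $O(KW)$, because $V\le2W$, $K\le1$, and $m/\sqrt n\le(2+6\log_2n)/\sqrt n$ is bounded. Together with $\DS\le1$, this proves part~2.

For part 3, we have $KV\le2KW\to0$, so $\DS\ge(1-o(1))KV$. Also $K^2=(KW)(K/W)\to0$, so $n\to\infty$ and $m/\sqrt n\to0$. By passing to subsequences, we may assume that $W$ is bounded away from zero or that $W\to0$. In the first case, \eqref{eq:main} gives $\DS\le(1+o(1))KV$. In the second, the same bound follows from \eqref{eq:smallW}, since $K/W\to0$ and $V/W\to1$. The limit for fixed parameters follows from Lemma~\ref{lem:weights}. This completes the proof of Theorem~\ref{thm:main}.

\section{Generalization}\label{sec:general}
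\subsection{Approximate Differential Privacy}
A mechanism is $(\epsilon,\delta)$-differentially private if \eqref{eq:dp} holds with $\delta$ added to its right side. Let $\mathfrak D^{\mathrm S}_{\epsilon,\delta}$ be the minimax distortion for statistical queries under this constraint, where we now allow any finite output alphabet and any real-valued estimators. Let $V_\delta$ be the infimum of $V(Q)$ over $(\epsilon,\delta)$-differentially private channels.

\begin{prop}\label{prop:approx}
For all parameter values and $0\le\delta<1$,
\[
\frac{KV_\delta}{\bigl(1+3(KV_\delta)^{1/4}\bigr)^4}\le\mathfrak D^{\mathrm S}_{\epsilon,\delta}\le\min\Bigl\{\frac14,KV_\delta\Bigr\},
\qquad
\frac{1-\delta}{2/W+4\delta}\le V_\delta\le\frac{5(1-\delta)}{2/W+4\delta}.
\]
\end{prop}

The proof is in Appendix~\ref{app:approx}. Thus separate randomization of the rows is again optimal to first order whenever $KV_\delta\to0$. For $r=1$, $\epsilon\le1$ and $\delta\le1/2$, the distortion has order $\min\{1,\,1/(n(\epsilon^22^{-l}+\delta))\}$.

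\section{Conclusion and Future Work}\label{sec:conclusion}
We determined the order of the minimax distortion for statistical queries for all parameter values, and its leading constant whenever $K\ll W\ll1/K$. Both are governed by unbiased estimation from a single privately randomized row.

Three questions remain. We have no closed form for \eqref{eq:program} outside the range of Theorem~\ref{thm:V}, part~3. We do not know the second-order term in $n$. Finally, the list of seeds in Lemma~\ref{lem:upper} is obtained by a probabilistic argument, and an explicit list would be useful when the output must lie in $\D^n$.

\appendices
\section{Proof of Lemma~\ref{lem:weights}}\label{app:weights}
\begin{proof}
Rescale so that $c_i\in[1,r]$. Clearly $w_i\le r/(n+r-1)$ and $1/n\le K\le1$. Summing the inequalities $(c_i-1)(r-c_i)\ge0$ gives Kantorovich's bound
\[
\sum_ic_i^2\le(r+1)\sum_ic_i-nr\le\frac{(r+1)^2}{4rn}\Bigl(\sum_ic_i\Bigr)^2 .
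\]
Now let $j=\lceil n/(r+1)\rceil$. Take $c_i=r$ for $j$ rows and $c_i=1$ for the others. For fixed $r$, this choice gives $n\sum_iw_i^2\to(r+1)^2/(4r)$. Since $jr\ge n-j$, the $j$ rows carry at least half of the weight, so $K\ge1/(4j)$. It remains to show that $r/(n+r-1)\le1/j$. This is clear if $j=1$. Otherwise $n>r+1$, and $j<1+n/(r+1)\le1+(n-1)/r$.
\end{proof}

\section{Proof of Theorem~\ref{thm:V}}\label{app:V}
\subsection{The Convex Program}
Post-processing a channel cannot decrease $V(Q)$, because an estimator can be replaced by its conditional expectation given the original output.

Let $Q$ be $\epsilon$-differentially private. We first use the extremal decomposition of \cite{KOV}. For each output $o$, the vector $Q(o\mid\cdot)$ is a nonnegative multiple of a point of $[1,\lambda]^{\D}$. Writing this point as a convex combination of vertices gives
\[
Q(o\mid v)=\sum_{S\subsetneq\D}\alpha_{o,S}\lambda^{\one_S(v)},\qquad\alpha_{o,S}\ge0,
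\]
where the vertex for $S=\D$ has been absorbed into that for $S=\emptyset$. With $\alpha_S=\sum_o\alpha_{o,S}$, the channel $Q$ is a post-processing of $Q'(S\mid v)=\alpha_S\lambda^{\one_S(v)}$.

Let $Q''$ output a uniform permutation $\pi$ of $\D$ together with $S\sim Q'(\cdot\mid\pi v)$. Using the estimator for $\pi T$ to estimate $\one_T$ shows that $V(Q'')\le V(Q')$. The probability of $(\pi,S)$ is $\alpha_S\lambda^{\one_{\pi^{-1}S}(v)}/k!$. Hence $\pi^{-1}S$ has a law of the form \eqref{eq:Qmu}, and the law of $(\pi,S)$ given $\pi^{-1}S$ does not depend on $v$. So $Q''$ is a post-processing of some $Q_\mu$, and $V(Q_\mu)\le V(Q)$.

We now compute $V(Q_\mu)$. It is infinite if $\mu_0=1$, so assume $\mu_0<1$. Fix $T$ of size $t\in[k-1]$. Averaging an unbiased $g$ over the permutations that preserve $T$ keeps it unbiased and does not increase its largest variance. So we may assume that $g$ depends only on $(d,j)=(|S|,|S\cap T|)$. For $v\in T$, this pair has the law
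\[
P_1(d,j)=\mu_d\,\frac{\binom tj\binom{k-t}{d-j}}{\binom kd}\,\frac k{N_d}\Bigl(1+(\lambda-1)\frac jt\Bigr).
\]
For $v\notin T$, its law $P_0$ is obtained by replacing $j/t$ with $(d-j)/(k-t)$. Put
\[
P_s=sP_1+(1-s)P_0,\qquad J=\sum_{d,j}\frac{(P_1-P_0)^2}{P_s}=\sum_{d\ge1}\mu_dJ_{d,t}(s).
\]
For unbiased $g$,
\[
s\Var_{P_1}g+(1-s)\Var_{P_0}g=\Var_{P_s}g-s(1-s).
\]
Since $\sum(g-s)(P_1-P_0)=1$, the Cauchy--Schwarz inequality gives $\Var_{P_s}g\ge1/J$. Equality holds for $g=s+(P_1-P_0)/(JP_s)$, which is unbiased. Thus
\begin{equation}\label{eq:inner}
\min_{g\text{ unbiased}}\bigl\{s\Var_{P_1}g+(1-s)\Var_{P_0}g\bigr\}=\frac1J-s(1-s).
\end{equation}
By the minimax theorem, $V(Q_\mu)$ is the maximum of \eqref{eq:inner} over $s$ and $t$. Size zero contributes nothing to $J$, so we may take $\mu_0=0$. Each $J_{d,t}$ is positive and continuous on $[0,1]$. Hence the objective in \eqref{eq:program} is convex and continuous in $\mu$, and its minimum is attained. This proves part~1.

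\subsection{Lower Bounds on $V$}
Take $t=k/2$ and $s=1/2$ in \eqref{eq:J}. The last denominator equals $N_d/k$, and the hypergeometric mean of $(2j-d)^2$ is $d(k-d)/(k-1)$. So $J_{d,k/2}(1/2)=4/H_d$, and
\begin{equation}\label{eq:balanced}
V(Q_\mu)\ge\frac14\Bigl(\frac1{\sum_d\mu_d/H_d}-1\Bigr)\ge\frac14\bigl(\min_dH_d-1\bigr).
\end{equation}
Let $\rho_d=d\lambda/(k-d)$, which increases with $d$. Then
\begin{equation}\label{eq:rho}
H_d=W(1+\rho_d)^2/\rho_d\ge4W,
\end{equation}
so $V\ge W-1/4$. If $\lambda<k-1$, then $k\ge4$ and
\begin{equation}\label{eq:Wlarge}
W>\frac{(k-1)^2}{(k-2)^2}>\frac k{k-2}>1,
\end{equation}
so $V\ge W/2$. If $\lambda\ge k-1$, then $\rho_1\ge1$, so $H_d$ is smallest at $d=1$. In this case too,
\[
V\ge\frac{H_1-1}4=\frac{k(2\lambda+k-2)}{4(\lambda-1)^2}\ge\frac W2 .
\]

\subsection{Upper Bounds on $V$}
Under $Q_{\mathrm{RR}}$ with output $\{y\}$, the unique unbiased estimator of $\one_T$ is $(N_1\one_T(y)-t)/(\lambda-1)$, where $t=|T|$. Its variance is $j(N_1-j)/(\lambda-1)^2$, with $j=k-t$ for $v\in T$ and $j=t$ for $v\notin T$. If $\lambda\ge k-1$, the largest value occurs at $j=k-1$, and so
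\begin{equation}\label{eq:RR}
V\le V(Q_{\mathrm{RR}})=W .
\end{equation}
By \eqref{eq:Wlarge}, this applies whenever $W\le1$.

Now let $k\ge4$, and let $\mu$ be concentrated at some $d\le k/2$. Put $\psi=\one_T-t/k$, $\psi(S)=\sum_{y\in S}\psi(y)$ and $\|\psi\|^2=\sum_y\psi(y)^2$. On input $v$, with probability $k/N_d$ the set $S$ is a uniform $d$-set, and otherwise it is a uniform $d$-set containing $v$. In the first case,
\[
\E\psi(S)=0,\qquad\E\psi(S)^2=\frac{d(k-d)}{k(k-1)}\|\psi\|^2 .
\]
In the second case, each other element lies in $S$ with probability $\frac{d-1}{k-1}$, and each pair of other elements does so with probability $\frac{(d-1)(d-2)}{(k-1)(k-2)}$. Since $\psi$ sums to zero,
\[
\E\psi(S)=\frac{k-d}{k-1}\psi(v),\qquad
\E\psi(S)^2=\frac{(k-d)\bigl((d-1)\|\psi\|^2+(k-2d)\psi(v)^2\bigr)}{(k-1)(k-2)} .
\]
Let $\gamma=d(k-d)(\lambda-1)/((k-1)N_d)$. It follows that $g=t/k+\psi(S)/\gamma$ is unbiased for $\one_T$, and
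\begin{equation}\label{eq:AB}
\Var_vg=A\,\frac{\|\psi\|^2}k+B\,\psi(v)^2,\qquad B=\frac{k-2d}{(k-2)\gamma}-1\ge-1,
\end{equation}
where $A\ge0$ does not depend on $T$ or $v$. Averaging over $v$ makes $S$ uniform, which shows that
\begin{equation}\label{eq:AplusB}
A+B+1=\frac{d(k-d)}{(k-1)\gamma^2}=H_d .
\end{equation}

Suppose that $\lambda<k-1$, and take $d=\lceil k/(\lambda+1)\rceil$, so that $2\le d\le k/2$. Then $\rho_{d-1}<1\le\rho_d$ and $\rho_d/\rho_{d-1}\le(d+1)/(d-1)$. Hence $\rho=\rho_d$ satisfies
\begin{equation}\label{eq:rhobound}
1\le\rho\le\min\Bigl\{\lambda,\frac{d+1}{d-1}\Bigr\}\le3 .
\end{equation}
Since $2(\rho(k-d)-d)-(k-2d)(1+\rho)=(\rho-1)k\ge0$, we have
\[
B+1=\frac{k-1}{k-2}\cdot\frac{(k-2d)(1+\rho)}{\rho(k-d)-d}\le\frac{2(k-1)}{k-2}.
\]
So $B\le k/(k-2)\le\min\{2,W\}$ by \eqref{eq:Wlarge}. Using $\|\psi\|^2/k\le1/4$ and $\psi(v)^2\le1$ in \eqref{eq:AB}, we get
\begin{equation}\label{eq:Vupper}
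V\le\frac A4+\max\{B,0\}\le\frac{H_d}4+\max\Bigl\{0,\frac{3B-1}4\Bigr\}\le\frac{H_d}4+\frac58\min\{2,W\}.
\end{equation}
By \eqref{eq:rho} and \eqref{eq:rhobound}, $H_d\le16W/3$. Therefore $V\le(\frac43+\frac58)W<2W$.

\subsection{The Two Limits}
Let $W\to\infty$. We know that $V\ge W-1/4$, and that $V\le W$ when $\lambda\ge k-1$. When $\lambda<k-1$, the size $d$ chosen above satisfies $W\le d\lambda(\lambda+1)/(\lambda-1)^2$. So $\lambda\to1$ along every subsequence on which $d$ is bounded. By \eqref{eq:rhobound}, $\rho\to1$. Now \eqref{eq:rho} and \eqref{eq:Vupper} give $V/W\to1$.

Let $W\to0$, and let $\mu$ be optimal. Since $N_d\ge d(\lambda-1)$, we have $H_d\ge d$. By \eqref{eq:RR}, \eqref{eq:balanced} and the inequality $1/y-1\ge1-y$,
\[
W\ge V\ge\frac14\Bigl(1-\sum_d\frac{\mu_d}{H_d}\Bigr)\ge\frac{1-\mu_1}8 .
\]
Thus $\mu_1\to1$. Take $t=1$ and $s=1-\sqrt W$, and put $h=s(1-s)$. Applying \eqref{eq:inner} to a single size gives $J_{d,1}(s)\le1/h$ for every $d$. It also gives $J_{1,1}(s)\le1/(h+sW)$, because the unique unbiased estimator under $Q_{\mathrm{RR}}$ has $\Var_{P_1}g=W$. Hence, with $J=\sum_d\mu_dJ_{d,1}(s)$,
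\[
V\ge\frac1J-h\ge h-h^2J\ge\mu_1\frac{hsW}{h+sW}=\mu_1W\,\frac{1-\sqrt W}{1+\sqrt W}.
\]
So $V/W\to1$, which completes the proof of part~2.

\subsection{The Closed Form}
By \eqref{eq:balanced}, only the upper bound is needed. For $k=2$ it follows from \eqref{eq:RR}, since $W=(H_1-1)/4$.

Let $k\ge4$ and $\lambda\le3$. Then $\rho_{k/4}\le1<\rho_{k/2}$, so by \eqref{eq:rho} some $d\in[k/4,k/2]$ minimizes $H_d$. Use this $d$ in \eqref{eq:AB}, and write $H=H_d$. We have $|\psi(v)|=\frac12+z$ and $\|\psi\|^2/k=\frac14-z^2$ for some integer multiple $z$ of $1/k$. By \eqref{eq:AplusB},
\[
\Var_vg=\frac{H-1}4+Bz-(H-1-2B)z^2 .
\]
Since $|z|\le kz^2$, it suffices to show that $H-1-2B\ge k|B|$.

If $-1\le B\le0$, this follows from $H\ge4W\ge3(k-1)$. If $B>0$, the condition reads
\[
(k+2)(B+1)\le H+k+1 .
\]
For $k\ge8$, we use \eqref{eq:AplusB}, $d\ge k/4$ and $(k+2)/(k-2)<\sqrt3$ to get
\[
(k+2)(B+1)=\frac{k+2}{k-2}\cdot\frac{k-2d}{\sqrt{d(k-d)}}\sqrt{(k-1)H}\le2\sqrt{(k-1)H}\le H+k-1 .
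\]
For $k=4$, the assumption $B>0$ forces $d=1$. Then $B+1=y$ and $H=y^2$ with $y=(\lambda+3)/(\lambda-1)$. If $\lambda\le2$, then $y\ge5$, and so $6y\le y^2+5$. This proves part~3.\qed

\section{Proof of Lemma~\ref{lem:upper}}\label{app:upper}
\begin{proof}
If $m\ge n$, the claimed bound is at least $1$ and is trivial. Assume $m<n$, and let $\mu$ satisfy $V(Q_\mu)=V$.

We first allow a public coin $\omega=(I,A_1,\dots,A_n)$ with independent components. Here $I$ is a uniform $m$-subset of $[n]$. Each $A_i\subseteq\D$ has size distributed as $\mu$ and is uniform given its size. For each $i\notin I$, independently release $Y_i\in\D$ with
\[
\mathbb P\{Y_i=y\mid\omega\}=\lambda^{\one_{A_i}(x_i\oplus y)}/N_{|A_i|}.
\]
This is $\epsilon$-differentially private for every fixed $\omega$. Let $S_i=Y_i\oplus A_i$. For a set $S$ of size $d$, each of the $k$ pairs $(Y_i,A_i)=(y,y\oplus S)$ has probability $\mu_d\lambda^{\one_S(x_i)}/(\binom kdN_d)$. So, given $I$, the $S_i$ are independent with laws $Q_\mu(\cdot\mid x_i)$.

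Call $h=(h_1,\dots,h_n)$ a \emph{grid array} if, for some admissible $w$, each $h_i$ maps $\D$ into $[0,w_i]\cap n^{-2}\mathbb Z$. There are at most $(n^2+1)^{nk}$ grid arrays. For each one, fix such a $w$ and unbiased estimators $g_i$ of $h_i$ under $Q_\mu$ with variances at most $w_i^2V$. Let $\hat h$ be $\sum_{i\notin I}g_i(S_i)$ clipped to $[0,1]$, and define
\[
L(\omega;h,x)=\E\Bigl[\Bigl(\hat h-\sum_{i=1}^nh_i(x_i)\Bigr)^2\Bigm|\omega\Bigr]\in[0,1].
\]
Clipping does not increase the error. Conditioning on $I$ and separating variance from bias gives
\[
\E L(\omega;h,x)\le KV+\E\Bigl(\sum_{i\in I}w_i\Bigr)^2\le KV+m\,\E\sum_{i\in I}w_i^2\le KV+\frac{m^2K}n .
\]

Now draw a list of $k^m\ge kn^6$ independent coins. For fixed $(h,x)$, Hoeffding's inequality shows that the average of $L$ over the list exceeds its mean by $n^{-2}$ with probability at most $e^{-2kn^2}$. The number of pairs $(h,x)$ is at most $(n^2+1)^{nk}k^n<e^{2kn^2}$. So there is a list on which all these averages are at most $KV+m^2K/n+n^{-2}$. Fix such a list.

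The final mechanism picks a uniform coin from the list, independently of $x$. It writes the index of the coin in the first $m$ rows and $(Y_i)_{i\notin I}$ in the other $n-m$ rows. This mechanism is $\epsilon$-differentially private, and its output lies in $\D^n$.

Given a query \eqref{eq:normal}, round each value of each $h_i$ down to a multiple of $n^{-2}$. This gives a grid array and changes the answer by at most $1/n$. The corresponding estimator $q_0+\hat h$ has root mean squared error at most
\[
\sqrt{KV+m^2K/n+n^{-2}}+1/n\le\sqrt{KV}+m\sqrt{K/n}+2/n.\qedhere
\]
\end{proof}

\section{Proof of Lemma~\ref{lem:dual}}\label{app:dual}
\begin{proof}
Discard the outputs that have probability zero under every input. For $f$ in the cube $[-\frac12,\frac12]^{\D}$, let
\[
R(f)=\inf_g\;\max_{v\in\D,\ \varsigma=\pm1}\E_v\bigl[(g-f(v))^2+2M\varsigma(g-f(v))\bigr].
\]
The maximum is jointly convex in $(f,g)$, so $R(f)$ is convex. It is also finite, nonnegative, and zero on constant functions. Its maximum $R$ over the cube is therefore attained at a nonconstant vertex $f$.

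For this $f$, the minimax theorem gives a distribution on pairs $(v,\varsigma)$ under which the average of the displayed expectation is at least $R$ for every $g$. Let $p$ be the marginal of $v$. Let $u(v)$ be the conditional mean of $\varsigma$ given $v$, with $u(v)=0$ if $p(v)=0$. This proves \eqref{eq:dual}.

Inequality \eqref{eq:RV} is trivial if $R\ge M$. Otherwise take $R'\in(R,M)$ and put $\eta=R'/M<1$. For every $f_0$ in the cube there is a $g_0$ such that, for all $v$,
\[
\E_v(g_0-f_0(v))^2\le R',\qquad|\E_vg_0-f_0(v)|\le\eta/2 .
\]
Thus $f_0(v)=\E_vg_0+\eta f_1(v)$ for some $f_1$ in the cube. Repeat the step with $f_1$, and so on, to obtain $g_0,g_1,\dots$. These functions are uniformly bounded, because their second moments are uniformly bounded and the output set is finite.

The series $g=\sum_{j\ge0}\eta^jg_j$ therefore converges and is unbiased for $f_0$. By the triangle inequality, its standard deviation at every input is at most $\sqrt{R'}/(1-\eta)$. Taking $f_0=\one_T-\frac12$ for each $T$ gives
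\[
\sqrt V\le\sqrt{V(Q)}\le\frac{\sqrt{R'}}{1-R'/M}.
\]
Letting $R'\downarrow R$ proves \eqref{eq:RV}.
\end{proof}

\section{Proof of Lemma~\ref{lem:lower}}\label{app:lower}
\begin{proof}
Write $\E_\theta$ for expectation in the experiment of Section~\ref{sec:lower}, and let
\[
\xi=\hat q_{\sigma,Z}(Y)-q_{\sigma,Z}(X),\qquad\beta(\theta)=\E_\theta\xi .
\]
The means \eqref{eq:tilt} do not depend on $Y$. So, given $(U,Z,\sigma)$, the database and the query are fixed and $Y$ has the law of $\M(X)$. Hence $\E_\theta\xi^2<\Delta^2$ and $|\beta(\theta)|<\Delta$ for all $\theta\in[-1,1]$.

For fixed $(U,Z,Y)$, the error $\xi$ is a function of $\sigma\in\{-1,1\}^n$. Let $\Xi$ be the multilinear polynomial that agrees with it. With $s=(s_1,\dots,s_n)$, put $e_i=\partial_i\Xi(s)/w_i$. Independence of the signs gives
\begin{equation}\label{eq:fourier}
\E_\theta[\xi\mid U,Z,Y]=\Xi(s),\qquad\E_\theta[\xi(\sigma_i-s_i)\mid U,Z,Y]=(1-s_i^2)w_ie_i .
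\end{equation}

\emph{Step 1: the errors $e_i$ are small on average.} Let $|\theta|<1$. Given $(U,Z,Y)$, the constant $1$ and the functions $(\sigma_i-s_i)/\sqrt{1-s_i^2}$ are orthonormal. By Bessel's inequality and \eqref{eq:fourier},
\[
\E_\theta[\xi^2\mid U,Z,Y]\ge\Xi(s)^2+\sum_i(1-s_i^2)w_i^2e_i^2 .
\]
Taking expectations and using Jensen's inequality and $|s_i|\le|\theta|$, we obtain
\begin{equation}\label{eq:bessel}
\sum_iw_i^2\,\E_\theta e_i^2\le\frac{\Delta^2-\beta(\theta)^2}{1-\theta^2}.
\end{equation}

\emph{Step 2: the derivative of the bias.} The law of $(U,Z,Y)$ does not depend on $\theta$. So $\beta(\theta)=\E\,\Xi(s)$ is a polynomial in $\theta$, and the chain rule gives
\begin{equation}\label{eq:derivative}
\beta'(\theta)=\frac1{4K}\sum_iw_i^2\,\E_\theta[u_i(U_i)e_i].
\end{equation}

\emph{Step 3: each $e_i$ is the error of a single-row estimator.} By \eqref{eq:answer}, $e_i=G_i-f_i(U_i)$, where $w_iG_i$ is the $i$th partial derivative at $s$ of the multilinear extension of $\sigma\mapsto\hat q_{\sigma,Z}(Y)$. By multilinearity, this derivative does not involve $s_i$. For fixed $\theta$, it is therefore a function of $(Y,Z,U_{-i})$. Since $Z_j=X_j\oplus U_j$ for $j\ne i$, it is a function of $O_i=(Z_i,X_{-i},Y)$ and $U_{-i}$.

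Each $X_j$ is uniform and independent of $U_j$, the rows are independent, and $Y$ is generated from $X$ alone. Hence $U_{-i}$ is independent of $(U_i,O_i)$, and $O_i$ has law $Q_i(\cdot\mid v)$ given $U_i=v$. We may therefore condition on $U_{-i}$, apply \eqref{eq:dual}, and average. This gives
\begin{equation}\label{eq:rowwise}
\E_\theta e_i^2+2M\,\E_\theta[u_i(U_i)e_i]\ge R_i\ge R .
\end{equation}

\emph{Step 4: the choice of $\theta$.} Multiply \eqref{eq:rowwise} by $w_i^2$ and sum over $i$. By \eqref{eq:bessel} and \eqref{eq:derivative},
\begin{equation}\label{eq:ode}
KR\le\frac{\Delta^2-\beta(\theta)^2}{1-\theta^2}+8MK\beta'(\theta),\qquad|\theta|<1 .
\end{equation}
The polynomial $\beta(\theta)-\theta\Delta$ is positive at $-1$ and negative at $1$. At its first zero in $(-1,1)$, we have $\beta(\theta)=\theta\Delta$ and $\beta'(\theta)\le\Delta$. At that point, \eqref{eq:ode} gives $KR\le\Delta^2+8MK\Delta$.
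\end{proof}

\section{Proof of Proposition~\ref{prop:approx}}\label{app:approx}
\begin{proof}
We first bound $V_\delta$ from above. Consider the channel that reveals its input, with a flag, with probability $\delta$, and otherwise runs an optimal $Q_\mu$. It is $(\epsilon,\delta)$-differentially private. Let $f$ take values $\pm\frac12$. Using $f(v)$ on flagged outputs and the optimal unbiased estimator on the others gives variance at most $2(1-\delta)W$. If $\delta>0$, using $f(v)/\delta$ on flagged outputs and zero on the others gives variance $(1-\delta)/(4\delta)$. Both estimators are unbiased, and $\min\{2W,1/(4\delta)\}\le5/(2/W+4\delta)$.

For the lower bound on $V_\delta$, let $Q$ be $(\epsilon,\delta)$-differentially private with $V(Q)<\infty$. Let its input $U$ be uniform, let $\pi$ be the posterior of $U$ given the output $O$, and set
\[
\eta=\frac{\E[k\|\pi\|^2-1]}{k-1}=\frac1{k-1}\,\E\sum_{\{v,v'\}}(\pi_v-\pi_{v'})^2\in[0,1],
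\]
where the sum is over unordered pairs of distinct elements. The average of $\E(\E[f(U)\mid O])^2$ over all $f\colon\D\to\{\pm\frac12\}$ that sum to zero equals $\eta/4$. Choose such an $f$ for which this quantity is at most $\eta/4$. If $g$ is unbiased for $f$, then
\[
\tfrac14=\E[g(O)f(U)]\le\sqrt{\E g(O)^2\cdot\eta/4}.
\]
The average of $\Var_vg$ over $v$ is $\E g(O)^2-\frac14$. Hence $V(Q)\ge(1/\eta-1)/4$.

For $1\ge y\ge z\ge0$,
\[
(y-z)^2-\frac{(\lambda-1)^2}\lambda\,yz=(y-\lambda z)(y-z/\lambda)\le\max\{y-\lambda z,0\}.
\]
Privacy gives $\E\max\{\pi_v-\lambda\pi_{v'},0\}\le\delta/k$ for each ordered pair. Also $\E\sum_{\{v,v'\}}\pi_v\pi_{v'}=(k-1)(1-\eta)/(2k)$. Summing over pairs yields
\[
\eta\le\frac{(\lambda-1)^2}{2k\lambda}(1-\eta)+\delta\le\frac{1-\eta}{2W}+\delta .
\]
Rearranging gives $(1/\eta-1)/4\ge(1-\delta)/(2/W+4\delta)$, as claimed.

The upper bound on $\mathfrak D^{\mathrm S}_{\epsilon,\delta}$ follows from \eqref{eq:local} and from the constant estimator $q_0+\frac12$. For the lower bound, let $\M$ be $(\epsilon,\delta)$-differentially private. Conditioning on $(Z_i,X_{-i})$ shows that each channel $Q_i$ of Section~\ref{sec:lower} is $(\epsilon,\delta)$-differentially private, so $V(Q_i)\ge V_\delta$. The rest of that subsection, including Lemmas~\ref{lem:dual} and~\ref{lem:lower}, uses only this inequality. It therefore applies with $V_\delta$ in place of $V$.
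\end{proof}
\end{document}
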